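# A sharp transition from convexity to NP-hardness in the CVaR model of affine stochastic second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional value-at-risk (CVaR) model of a stochastic second-order cone complementarity problem minimizes the risk of the Fischer–Burmeister merit function. It is normally treated as a nonconvex program. We study it for affine maps whose matrices lie in a ball $\mathcal M_\kappa$. The symmetric members of this ball are the matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. For products of second-order cones we prove that there is a dimension-free threshold for $\kappa$, strictly between 9 and 16. Below it, the model is strongly convex for every confidence level and every distribution with finite second moment, and all stationary points of its smoothed sample average approximations are globally optimal. Above it, approximating the optimal value within some constant factor is NP-hard when the number of cones is part of the input, even for two scenarios with a common matrix. For nonnegative orthants the threshold is exactly $(1+\sqrt2+\sqrt{2+2\sqrt2})^2\approx21.27$. For products of semidefinite cones the model is hard for every $\kappa>1$. The main tool is the joint convexity of $\|\sqrt{t^2+c^2}-\frac89t\|^2$ on the Jordan algebra of the second-order cone.

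**MSC:** 90C33; 90C15; 90C25; 90C60

**Keywords:** Second-order cone complementarity problem; Conditional value-at-risk; Fischer–Burmeister function; Convexity; Hardness of approximation

## 1 Introduction

Write $x\in R^n$ as $(x_0,\bar x)\in R\times R^{n-1}$, and let
$$\mathcal K^n=\{x:\|\bar x\|\le x_0\}$$
be the second-order cone, with $\mathcal K^1=R_+$. Given a product $\mathcal K$ of such cones and a random map $f$, the stochastic second-order cone complementarity problem (SSOCCP) asks for one vector $x$ with
$$x\in\mathcal K,\qquad f(x,\omega)\in\mathcal K,\qquad \langle x,f(x,\omega)\rangle=0\quad\text{almost surely}.\tag{1.1}$$
Such a vector rarely exists, so one minimizes a measure of the violation instead.

Chen and Fukushima [5] introduced expected residual minimization (ERM) for the orthant, with the Fischer–Burmeister (FB) function as one of their residuals. Lin et al. [14] developed ERM for second-order cones. Luo and Zhang [15] proposed to minimize the CVaR of the FB merit function. They proved that global solutions and stationary points of a smoothed sample average approximation accumulate at points of the same kind. They also noted that the approximation is nonconvex, so that a solver can only be expected to return stationary points. This leaves open when the model can actually be solved.

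For a single monotone scenario, Chen and Tseng [4] showed that stationary points of the FB merit function are solutions, but their argument does not apply to sums over scenarios. The merit function also has a Lipschitz gradient [3], which gives only weak convexity. Convex models have been obtained by changing the loss. Peng [16] proved convexity of the implicit Lagrangian for strongly monotone affine maps and large parameters. Gap-type losses lead to convex ERM, CVaR and robust models under monotonicity assumptions [1, 6, 7, 19]. These results do not cover the FB loss. We know of no earlier convexity criterion for it, even on the orthant.

In this paper
$$f(x,\omega)=M(\omega)x+q(\omega),\qquad M(\omega)\in\mathcal M_\kappa,\qquad \mathbf E\|q\|^2<\infty,\tag{1.2}$$
where $\mathcal M_\kappa$ is the matrix ball of Definition 2.1. We show that, as $\kappa$ grows, the FB model passes directly from being strongly convex to being NP-hard to approximate. The transition point depends on the class of cones, and not on the confidence level.

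| Class of cones | Threshold |
|---|---|
| $\mathcal O$: nonnegative orthants | $\kappa(\mathcal O)=(1+\sqrt2+\sqrt{2+2\sqrt2})^2\approx21.27$ |
| $\mathcal L$: products of second-order cones | $9<\kappa(\mathcal L)<16$ |
| $\mathcal S$: products of real semidefinite cones | $\kappa(\mathcal S)=1$ (no convex range) |

For example, suppose that the $M(\omega)$ are symmetric with spectrum in $[1/3,3]$. Then, on any product of second-order cones, every stationary point of the approximation problem of [15] is a global solution. Every symmetric positive definite matrix of condition number at most 9 has a positive multiple in this range. Such a rescaling changes the weighting of the residual, but not problem (1.1).

Section 2 fixes notation and defines the thresholds. Section 3 recalls the model. Section 4 proves the entries of the table. Section 5 proves global convergence below the threshold and hardness above it, and Sect. 6 concludes.

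## 2 Preliminaries

The Jordan product associated with $\mathcal K^n$ is $x\circ y=(x^Ty,\;x_0\bar y+y_0\bar x)$, and the norm is Euclidean. For the semidefinite cone the product is $(xy+yx)/2$ and the norm is the Frobenius norm. On products of cones all operations act blockwise. Every element of the cone has a unique square root in the cone. The map $L_w:y\mapsto w\circ y$ is self-adjoint, and it is positive definite when $w$ is interior; see [9].

The FB merit function is
$$\Phi(x,y)=\big\|x+y-\sqrt{x^2+y^2}\big\|^2 .$$
It is continuous and positively homogeneous of degree two, and it vanishes exactly on complementary pairs. For second-order cones it is continuously differentiable [4].

Throughout we use the variables
$$t=\frac{x+y}{\sqrt2},\qquad c=\frac{x-y}{\sqrt2},\qquad w=\sqrt{t^2+c^2}=\sqrt{x^2+y^2},$$
and for $\lambda>0$ we put $\Psi_\lambda(t,c)=\|w-\lambda t\|^2$. Since $\|w\|^2=\|t\|^2+\|c\|^2$, we have $\Phi=3\|t\|^2+\|c\|^2-2\sqrt2\langle t,w\rangle$. Hence
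$$\Phi=\frac{\sqrt2}{\lambda}\Psi_\lambda+\Big(3-\sqrt2\big(\lambda+\tfrac1\lambda\big)\Big)\|t\|^2-\Big(\frac{\sqrt2}{\lambda}-1\Big)\|c\|^2.\tag{2.1}$$

Suppose that $w$ is interior. Let primes denote derivatives along a direction $(h,g)$ of $(t,c)$, and put $k=w'$. Differentiating $w^2=t^2+c^2$ gives
$$w\circ k=t\circ h+c\circ g,\qquad w\circ w''=D:=h^2+g^2-k^2 .$$
With $z=L_w^{-1}t$, it follows that
$$\tfrac12\Psi_\lambda''=\|k-\lambda h\|^2+\langle L_w^{-1}(w-\lambda t),D\rangle,\tag{2.2}$$
$$\tfrac12\Phi''=3\|h\|^2+\|g\|^2-\sqrt2\,\big(2\langle h,k\rangle+\langle z,D\rangle\big).\tag{2.3}$$

**Definition 2.1** For $\kappa\ge1$, let
$$\mathcal M_\kappa=\Big\{M:\Big\|M-\frac{\kappa+1}{2\sqrt\kappa}I\Big\|\le\frac{\kappa-1}{2\sqrt\kappa}\Big\},\qquad r(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
where the norm is the operator norm. The maps $M$ need not be symmetric.

Each $M\in\mathcal M_\kappa$ satisfies $\langle x,Mx\rangle\ge\kappa^{-1/2}\|x\|^2$. If $\kappa'<\kappa$, then $\mathcal M_{\kappa'}$ lies in the interior of $\mathcal M_\kappa$.

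**Lemma 2.1** *Let $x\ne0$. There is $M\in\mathcal M_\kappa$ with $Mx=y$ if and only if $\|x-y\|\le r(\kappa)\|x+y\|$. A map $M$ belongs to $\mathcal M_\kappa$ if and only if this inequality holds for all pairs $(x,Mx)$.*

*Proof* After squaring, the inequality is equivalent to $\|y-\frac{\kappa+1}{2\sqrt\kappa}x\|\le\frac{\kappa-1}{2\sqrt\kappa}\|x\|$. For the existence of $M$, add a rank-one map to the center of the ball. □

**Definition 2.2** Let $\mathcal C$ be one of the classes $\mathcal O,\mathcal L,\mathcal S$. Its threshold $\kappa(\mathcal C)$ is the supremum of those $\kappa\ge1$ for which $x\mapsto\Phi(x,Mx+q)$ is convex for every cone in $\mathcal C$, every $M\in\mathcal M_\kappa$ and every $q$. If there is no such $\kappa$, we put $\kappa(\mathcal C)=1$.

Each of the three classes contains $R_+$ and is closed under products.

## 3 The CVaR model and its approximation problems

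Assume (1.2), and let $\ell(x,\omega)=\Phi(x,f(x,\omega))$. For a confidence level $\alpha\in[0,1)$, the model is
$$\min_x\ \vartheta(x):=\mathrm{CVaR}_\alpha\big(\ell(x,\cdot)\big).\tag{3.1}$$
The case $\alpha=0$ is ERM. By [18], $\vartheta(x)=\min_{u\in R}\Theta(x,u)$, where
$$\Theta(x,u)=u+(1-\alpha)^{-1}\mathbf E[\ell(x,\omega)-u]_+ .$$
CVaR is a monotone convex function of the loss, and it commutes with the addition of constants.

Take independent samples $\omega^1,\dots,\omega^{N_k}$ with $N_k\to\infty$, and parameters $\mu_k\downarrow0$. With the smoothing function of Li [13], the approximation problem of [15] has the objective
$$\Theta^k(x,u)=u+\frac{1}{(1-\alpha)N_k}\sum_{i=1}^{N_k}\mu_k\ln\Big(1+\exp\frac{\ell(x,\omega^i)-u}{\mu_k}\Big).\tag{3.2}$$
Each summand exceeds $[\ell(x,\omega^i)-u]_+$ by at most $\mu_k\ln2$. We let $u$ range over $R$. As in [15], a stationary point of (3.2) is a zero of its gradient.

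## 4 The convexity of the loss function

### 4.1 Orthants

On the orthant there is an exact criterion for each matrix.

**Theorem 4.1** *Let $\mathcal K=R^n_+$. The function $x\mapsto\Phi(x,Mx+q)$ is convex for every $q$ if and only if*
$$M+M^T\succeq(\sqrt2-1)(I+M^TM).\tag{4.1}$$
*Consequently $\kappa(\mathcal O)=(1+\sqrt2+\sqrt{2+2\sqrt2})^2$.*

*Proof* With $\lambda=1$, (2.1) reads
$$\Phi=\sqrt2\,\Psi_1+(\sqrt2-1)\big((\sqrt2-1)\|t\|^2-\|c\|^2\big).$$
The function $\Psi_1=\sum_i(\sqrt{t_i^2+c_i^2}-t_i)^2$ is a sum of squares of nonnegative convex functions, so it is convex. The quadratic term is convex along $y=Mx+q$ exactly when $\|x-Mx\|^2\le(\sqrt2-1)\|x+Mx\|^2$ for all $x$. This is (4.1).

Conversely, choose $q$ so that the graph of $Mx+q$ passes through $x=y=(1,\dots,1)$. There $w=t$ and $k=h$, so $\Psi_1''=0$ by (2.2). Thus (4.1) is necessary. By Lemma 2.1, the threshold solves $r(\kappa)^2=\sqrt2-1$. □

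The natural residual has no such range. Indeed, $\min(x,mx+q)^2$ has a concave kink for every $m\ne1$ and a suitable $q$.

### 4.2 Second-order cones

On $\mathcal K^3$ the function $\Psi_1$ is not convex, as Theorem 4.3 will imply. We prove that $\Psi_{8/9}$ is. The Hessian estimate will be reduced to the following inequality in the plane.

For $a\in R^2$ write $a^\perp=(-a_2,a_1)$. If $S$ is a positive definite $2\times2$ matrix of trace one, write $|a|_S^2=a^TSa$, $S'=I-S$ and $\Delta=\det S$. Then
$$SS'=\Delta I,\qquad (a^\perp)^TSb^\perp=a^TS'b .$$

**Lemma 4.1** *Let $\lambda=8/9$ and let $S$ be as above. Suppose that $p,v\in R^2$ have norms less than one and satisfy*
$$(1-|p|^2)(1-|v|^2)=(1-\lambda^2)(1-p\cdot v)^2.\tag{4.2}$$
*Define*
$$\rho=\frac{1-|p|_S^2}{1-p^TSv},\qquad \xi=\rho v-p,\qquad \varepsilon=|\xi|^2-1,$$
$$\tau=\xi^\perp\!\cdot v,\qquad j=(v+\xi)^\perp+\tau\xi,\qquad L=\frac{1+v\cdot\xi}{\rho}.$$
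*If $\varepsilon>0$, then*
$$|j|_S^2\ \ge\ \varepsilon L\big(|v+\xi|_S^2+\tau^2\Delta\big).\tag{4.3}$$

*Proof* Rotate so that $\xi=(X,0)$ with $X>1$. Let $S$ have diagonal entries $s_1^2,s_2^2$, with $s_1,s_2>0$, and off-diagonal entry $s$. Put
$$m=|p|,\qquad \nu=1-m^2,\qquad d=\rho(1-p\cdot v)/\nu>0 .$$
The definitions and (4.2) give
$$\rho-1=p^TS\xi,\qquad \nu(d-1)=-p^TS'\xi,\qquad \rho^2(1-|v|^2)=(1-\lambda^2)\nu d^2.\tag{4.4}$$
Substituting $\rho v=p+\xi$ and $p\cdot\xi=\rho-1-\nu(d-1)$ in the last identity yields
$$X^2=(\rho-1)^2-\nu(d-1)^2+\lambda^2\nu d^2 .$$
The Cauchy–Schwarz inequality and $S+S'=I$ give $|\rho-1|+\nu|d-1|\le mX$. Inserting this bound for $|\rho-1|$ and dividing by $\nu$, we get $X+m|d-1|\le\lambda d$. Since $X>1$, it follows that $d>1$, $m<\lambda$, and
$$X\le\lambda+(\lambda-m)(d-1),\qquad d\ge\frac{X-m}{\lambda-m}\ge\frac{X(1-m)}{\lambda-m}.\tag{4.5}$$

*A bound for $\varepsilon$.* By (4.4), $\nu(d-1)\le m|S'\xi|\le mXs_2$. Also $m(\lambda-m)\le\frac3{11}\nu$, because $\frac8{11}m^2-\frac89m+\frac3{11}$ has negative discriminant. So (4.5) gives $X\le\frac89+\frac3{11}Xs_2$. Therefore
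$$X^{-2}\ge\tfrac{81}{64}\big(1-\tfrac3{11}s_2\big)^2\ge1-\tfrac{15}{41}s_2^2,$$
where the second inequality is again a quadratic with negative discriminant. Hence
$$X^2<2,\qquad \varepsilon\,(41s_1^2+26s_2^2)\le15s_2^2.\tag{4.6}$$

*A bound for $L$.* Put $\zeta=m/(1-m)\in[0,8)$. By (4.4) and (4.5),
$$\rho^2(1-|v|^2)\ge X^2\,\frac{17(1+2\zeta)}{(1+\zeta)^2(8-\zeta)^2}\ge\frac{X^2}{4}.$$
For the last step, note that
$$68(1+2\zeta)-(1+\zeta)^2(8-\zeta)^2=4+24\zeta+\zeta^2(\zeta-3)(11-\zeta).$$
This is positive on $[3,8]$. On $[0,3]$ it is at least $4-\frac34\zeta>0$, since $\zeta(3-\zeta)\le\frac94$.

We have $v_1=(p_1+X)/\rho>0$. Thus $\theta=v_2/(v_1+X)$ satisfies $|\theta|<1$ and $|v_2|\ge|\theta|(1+v_1)$. It follows that
$$L^2\le4(1+v_1)^2(1-|v|^2)\le4(1+v_1)^3\big(2-(1+\theta^2)(1+v_1)\big)\le\frac{27}{4(1+\theta^2)^3},$$
where we used $\max_y y^3(2-y)=27/16$. Since $\sqrt{27}/2<2.6$ and $(1+\theta^2)^{3/2}\ge1+\frac32\theta^2$,
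$$L\le\bar L:=\frac{26}{10+15\theta^2},\qquad \bar L>1 .$$

*Conclusion.* We have $v+\xi=(v_1+X)(1,\theta)$, $j=(v_1+X)(\varepsilon\theta,1)$ and $\tau=(v_1+X)X\theta$. Divide (4.3) by $(v_1+X)^2$. The left side is then at least $s_2^2+2\varepsilon s\theta$. Since $|\bar L-1|\le\bar L$, it suffices to prove
$$\varepsilon\bar L\big(s_1^2+s_2^2\theta^2+2|s\theta|+X^2\theta^2\Delta\big)\le s_2^2.\tag{4.7}$$
Now $\Delta=(s_1s_2-|s|)(s_1s_2+|s|)\le s_1s_2-|s|$ and $X^2|\theta|<2$. So the bracket in (4.7) is at most $(s_1+s_2|\theta|)^2$. By Cauchy–Schwarz,
$$\bar L(s_1+s_2|\theta|)^2\le(41s_1^2+26s_2^2)\,\frac{26/41+\theta^2}{10+15\theta^2}\le\frac{41s_1^2+26s_2^2}{15}.$$
Together with (4.6), this proves (4.7). □

**Theorem 4.2** *For every product of second-order cones, the function $(t,c)\mapsto\|\sqrt{t^2+c^2}-\frac89t\|^2$ is convex.*

*Proof* Let $\lambda=8/9$. It suffices to treat one cone $\mathcal K^n$. We may assume $n\ge3$, because the smaller algebras are subalgebras.

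*Step 1: generic points.* Call $(t,c)$ generic if $t_0\ne0$ and $\bar t,\bar c$ are linearly independent. A line through a generic point contains only finitely many nongeneric points, and $\Psi_\lambda$ is $C^1$ by (2.1). Such lines are dense. It is therefore enough to prove $\Psi_\lambda''\ge0$ at generic points.

At such a point put $A_1=t_0^2+c_0^2$ and $A_2=\|\bar t\|^2+\|\bar c\|^2$. From $w^2=t^2+c^2$ we obtain
$$(w_0^2-A_1)(w_0^2-A_2)=\|t_0\bar c-c_0\bar t\|^2>0 .$$
The two factors have sum $w_0^2-\|\bar w\|^2\ge0$. Hence both are positive, and $w$ is interior.

*Step 2: a Lorentz frame.* Give $R^3$ the form $[Z,\tilde Z]=Z^1\tilde Z^1+Z^2\tilde Z^2-Z^3\tilde Z^3$. Put $Z_i=(t_i,c_i,w_i)$ for $0\le i<n$. The equation $t^2+c^2=w^2$ says that
$$\sum_{i\ge0}[Z_i,Z_i]=0,\qquad [Z_0,Z_i]=0\quad(i\ge1).\tag{4.8}$$
By Step 1 and homogeneity, we may assume $[Z_0,Z_0]=-1$. The orthogonal complement of $Z_0$ is then a Euclidean plane, which we identify with $R^2$. For $i\ge1$, $Z_i$ is a vector $b_i$ of this plane. Let $B$ be the matrix with rows $b_i$. Its column space contains $\bar t$ and $\bar c$. Together with (4.8), this shows that $S=B^TB$ is positive definite of trace one.

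Let $Y=w-\lambda t$, so that $Y_0>0$. There are $p,v\in R^2$ such that the functionals $Z^3$ and $Z^3-\lambda Z^1$ take the values
$$w_0(a_0+p\cdot a),\qquad Y_0(a_0+v\cdot a)$$
at the point $a_0Z_0+a$. Computing the products of these functionals in the dual form gives
$$w_0^2(1-|p|^2)=1,\qquad w_0Y_0(1-p\cdot v)=1,\qquad Y_0^2(1-|v|^2)=1-\lambda^2 .$$
Thus $|p|,|v|<1$ and (4.2) holds. We adopt the notation of Lemma 4.1.

We have $w=w_0(1,Bp)$, $Y=Y_0(1,Bv)$ and $(1,Bp)\circ(1,B\xi)=\rho(1,Bv)$. Hence
$$L_w^{-1}Y=\frac{Y_0}{w_0\rho}(1,B\xi).$$
Moreover $\chi:=1-|\xi|_S^2$ is positive, because
$$0<\rho^2(1-|v|_S^2)=1+(p^TS\xi)^2-|p|_S^2-|\xi|_S^2\le(1-|p|_S^2)\chi .$$

*Step 3: the Hessian.* Fix a direction $(h,g)$, and write $Z_0'=a_0Z_0+a$ with $a\in R^2$. Differentiating (4.8) shows that
$$Z_i'=(a\cdot b_i)Z_0+a_0b_i+\beta_i\qquad(i\ge1),$$
where the matrix $\beta$ with rows $\beta_i\in R^2$ satisfies $\langle B,\beta\rangle=0$. Matrix norms and inner products in this proof are those of Frobenius. Direct substitution gives
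$$D=\big(\|Ba^\perp\|^2+\|\beta\|^2,\ 2\beta a\big),$$
$$k-\lambda h=Y_0U,\qquad U=(U_0,\bar U):=\big(a_0+v\cdot a,\ B(a+a_0v)+\beta v\big).$$
Put $\Lambda=\rho/(1-p\cdot v)$, and note that $L=\Lambda^{-1}+|v|^2$. By (2.2), $\Psi_\lambda''$ is a positive multiple of
$$Q=\Lambda\|U\|^2+\|Ba^\perp\|^2+\|\beta\|^2+2\,B\xi\cdot\beta a .$$
The identity $\xi a^T+a^\perp(\xi^\perp)^T=(\xi\cdot a)I$ and the relation $\langle B,\beta\rangle=0$ imply $B\xi\cdot\beta a=-Ba^\perp\!\cdot\beta\xi^\perp$. With $\gamma=\beta-Ba^\perp(\xi^\perp)^T$, we obtain
$$Q=\Lambda\|U\|^2+\|\gamma\|^2-\varepsilon\,a^TS'a .$$
If $\varepsilon\le0$, the proof is complete.

*Step 4: the case $\varepsilon>0$.* Since $\|B\|=1$ and $\langle B,\gamma\rangle=-\xi^TS'a$, we can write $\gamma=\gamma_0-(\xi^TS'a)B$ with $\gamma_0\perp B$. Put
$$l=BS^{-1}(v+\xi)^\perp,\qquad \hat\jmath=j-\tau S'\xi .$$
Then $B^Tl=(v+\xi)^\perp$, $\|l\|^2=|v+\xi|_S^2/\Delta>0$ and $\langle lv^T,B\rangle=\tau$. Using $\bar U=B(a+a_0v+\tau a^\perp)+\gamma v$, we find
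$$\hat\jmath\cdot a=l\cdot\bar U-\tau U_0-\langle lv^T-\tau B,\gamma_0\rangle .$$
By Cauchy–Schwarz, $(\hat\jmath\cdot a)^2\le\Gamma(\Lambda\|U\|^2+\|\gamma_0\|^2)$, where
$$\Gamma=\Lambda^{-1}(\|l\|^2+\tau^2)+\big(\|l\|^2|v|^2-\tau^2\big)>0 .$$
Consequently
$$Q\ge a^T\big(A+\Gamma^{-1}\hat\jmath\hat\jmath^T\big)a,\qquad A:=S'\xi\xi^TS'-\varepsilon S'.$$

We show that this $2\times2$ matrix is positive semidefinite. Since $\xi^TS'\xi=\varepsilon+\chi$, we have
$$\xi^TA\xi=\chi(\varepsilon+\chi)>0,\qquad\det A=-\varepsilon\chi\Delta,\qquad \operatorname{adj}A=\chi S-\Delta\xi\xi^T .$$
Since $j\cdot\xi=\varepsilon\tau$, we have $\hat\jmath\cdot\xi=-\tau\chi$ and $|\hat\jmath|_S^2=|j|_S^2+\tau^2\Delta(\chi-\varepsilon)$. Therefore
$$\det\big(A+\Gamma^{-1}\hat\jmath\hat\jmath^T\big)=\frac\chi\Gamma\Big(|j|_S^2-\varepsilon\Delta(\Gamma+\tau^2)\Big).$$
Finally, $\Delta(\Gamma+\tau^2)\le L(|v+\xi|_S^2+\tau^2\Delta)$, so the determinant is nonnegative by Lemma 4.1. The quadratic form is positive at $\xi$, so the matrix is positive semidefinite. Hence $Q\ge0$. □

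**Theorem 4.3** *We have $9<\kappa(\mathcal L)<16$.*

*Proof* For $\lambda=8/9$, the coefficients in (2.1) satisfy
$$3-\tfrac{145}{72}\sqrt2>0.1519,\qquad \tfrac98\sqrt2-1<0.591 .$$
By Theorem 4.2 and Lemma 2.1, $\Phi(x,Mx+q)$ is convex whenever $M\in\mathcal M_\kappa$ and $r(\kappa)^2\le0.257$. Since $r(9)^2=0.25$, the lower bound follows.

For the upper bound, take on $\mathcal K^3$
$$t=(12,12,0),\quad c=(0,0,7),\quad h=(0,0,1),\quad g=(1,1,0).$$
Then $w=(16,9,0)$, $z=\frac{12}{25}(1,1,0)$, $k=(0,0,\frac{19}{16})$ and $D=(\frac{407}{256},2,0)$. Formula (2.3) gives
$$\tfrac12\Phi''=5-\tfrac{6557}{1600}\sqrt2<-0.795 .$$
Append a scalar block with $t=1$, $c=g=0$ and $h^2=4.6$. It contributes $4.6(3-2\sqrt2)<0.790$. On $\mathcal K^3\times R_+$ we thus have a direction of negative curvature with $\|g\|^2/\|h\|^2=5/14<r(16)^2$. By Lemma 2.1, the corresponding line lies in the graph of some $Mx+q$ with $M\in\mathcal M_\kappa$ and $\kappa<16$. □

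### 4.3 Semidefinite cones

For large matrices, convexity fails even when $M=I$. The proof uses widely separated eigenvalues to produce a triangular operator. This device is familiar from the study of the operator absolute value [8].

**Theorem 4.4** *For the semidefinite cone of every sufficiently large order, there is $q$ such that $x\mapsto\Phi(x,x+q)$ is not convex. Hence $\kappa(\mathcal S)=1$.*

*Proof* We first construct a lower triangular matrix $T$ with $\|T\|<1$ and a vector $a$ such that $b=Ta$ satisfies
$$4a\cdot b+\sum_i(1+T_{ii})(a_i^2-b_i^2)>3\sqrt2\,\|a\|^2.\tag{4.9}$$
Let $(a_i,b_i)=(2,1)$ for $1\le i\le m$ and $(a_i,b_i)=(1,2)$ for $m<i\le2m$. Put $s_i=\sqrt{3\min(i,2m-i)}$. The vectors $(a_i,s_{i-1})$ and $(b_i,s_i)$ have equal length. Let $O_i$ map the first to the second, where $O_i$ is a rotation for $i\le m$ and a reflection for $i>m$.

For any input $\tilde a$, the recursion $(\tilde b_i,\tilde s_i)=O_i(\tilde a_i,\tilde s_{i-1})$ with $\tilde s_0=0$ defines an output $\tilde b=T\tilde a$. This matrix $T$ is lower triangular, with $\|T\|\le1$, $Ta=b$ and $T_{ii}=(O_i)_{11}$.

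As $s_i\to\infty$, the rotations tend to $I$ and the reflections tend to $\operatorname{diag}(-1,1)$. So the left side of (4.9) is $22m+o(m)$, while the right side is $15\sqrt2\,m<21.3m$. Fix a large $m$, and multiply $T$ and $b$ by a number slightly less than one. Then (4.9) holds and $\|T\|<1$.

Now put $\tilde w=\operatorname{diag}(\delta,\dots,\delta^{2m})$, and let $\tilde t$ be symmetric with $\tilde t_{ij}=\delta^iT_{ij}$ for $i\ge j$. As $\delta\downarrow0$,
$$\tilde w^{-1}\tilde t\to T,\qquad \tilde z:=L_{\tilde w}^{-1}\tilde t\to\operatorname{diag}(T_{11},\dots,T_{2m,2m}).$$
For small $\delta$ we therefore have $\tilde t^2\preceq\tilde w^2$. For $\eta>0$, set
$$t=\tilde t\oplus\eta,\qquad c=\sqrt{\tilde w^2-\tilde t^2}\oplus0,\qquad h=\begin{pmatrix}0&a\\a^T&0\end{pmatrix},\qquad g=0 .$$
Then $w=\tilde w\oplus\eta$ and $z=\tilde z\oplus1$. The matrix $k$ has the same shape as $h$, with $a$ replaced by $(\tilde w+\eta I)^{-1}(\tilde t+\eta I)a$.

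Let $\eta\downarrow0$ and then $\delta\downarrow0$. The quantity $2\langle h,k\rangle+\langle z,D\rangle$ tends to the left side of (4.9). Since $\|h\|^2=2\|a\|^2$, (2.3) is negative for suitable $\delta$ and $\eta$. As $g=0$, this direction lies along a graph $y=x+q$. Larger orders follow by adding a fixed diagonal block. □

## 5 Analysis of convergence and complexity

We first consider the model below the threshold.

**Theorem 5.1** *Let $\mathcal C$ be $\mathcal O$ or $\mathcal L$, let $\mathcal K\in\mathcal C$, and suppose that (1.2) holds with $\kappa<\kappa(\mathcal C)$. Put $\sigma=(\sqrt2-1)\big(r(\kappa(\mathcal C))^2-r(\kappa)^2\big)$.*

1. *For every $\alpha\in[0,1)$, $\vartheta$ is strongly convex with modulus $\sigma$, and $\Theta$ is convex. In particular, (3.1) has a unique solution $x^*$.*
2. *For $\alpha\in(0,1)$, each $\Theta^k$ has a stationary point, and every stationary point $(x^k,u^k)$ is a global minimizer. With probability one, $x^k\to x^*$.*
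3. *For fixed $\kappa$, finitely many scenarios and rational data, (3.1) can be solved to additive accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof* Fix $\kappa<\kappa_1<\kappa(\mathcal C)$, a matrix $M\in\mathcal M_\kappa$ and a unit vector $a$. Define $\gamma\ge0$ by
$$4\gamma^2=r(\kappa_1)^2\|a+Ma\|^2-\|a-Ma\|^2\ge r(\kappa_1)^2-r(\kappa)^2 .$$
By Lemma 2.1, some matrix of $\mathcal M_{\kappa_1}$ maps $(a,\gamma)$ to $(Ma,-\gamma)$. Apply Definition 2.2 to $\mathcal K\times R_+$. For all $x,y$ and all $b>0$, the function
$$s\mapsto\Phi(x+sa,y+sMa)+\Phi(b+s\gamma,b-s\gamma)-\Phi(b,b)$$
is convex. As $b\to\infty$, the last two terms together tend to $-2(\sqrt2-1)\gamma^2s^2$. Letting $\kappa_1\uparrow\kappa(\mathcal C)$ shows that $\ell(x,\omega)-\frac\sigma2\|x\|^2$ is convex. The properties of CVaR in Sect. 3 give the first assertion.

The smoothing function is convex and increasing, so $\Theta^k$ is convex. Next,
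$$\Theta(x,u)\ge\max\Big\{u,\ \frac{\mathbf E\,\ell(x,\omega)-\alpha u}{1-\alpha}\Big\},$$
and $\Theta^k$ satisfies the same bound with the sample mean. For $\alpha\in(0,1)$, both functions therefore have bounded level sets and attain their minima.

By the strong law of large numbers, with probability one $\Theta^k\to\Theta$ on a countable dense set. The convergence is then uniform on compact sets [17, Theorem 10.8]. Fix a minimizer of $\Theta$ and a number $\delta>0$. For large $k$, $\Theta^k$ is larger on the boundary of the $\delta$-neighborhood of $\operatorname{argmin}\Theta$ than at that minimizer. By convexity, all minimizers of $\Theta^k$ lie in the neighborhood. Hence $x^k\to x^*$.

For the last assertion, $\frac\sigma2\|x^*\|^2\le\vartheta(0)\le4\max_\omega\|q(\omega)\|^2$. Also $\vartheta$ can be evaluated to any precision in polynomial time. The ellipsoid method [10, Sect. 4.3] applies on this ball. □

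Nonconvexity alone does not imply hardness. For this model, however, one nonconvex instance is enough to build a reduction. We use the standard idea of encoding a cut by weakly coupled double wells. We also use the following result [2]: for some $\delta_0>0$, it is NP-hard to estimate the maximum cut of a graph with $N$ vertices and maximum degree three to within $\delta_0N$.

**Theorem 5.2** *Let $\mathcal C$ be $\mathcal O$, $\mathcal L$ or $\mathcal S$. Fix $\kappa>\kappa(\mathcal C)$ and a rational $\alpha\in[0,1)$. There is $\epsilon_0>0$ such that approximating the optimal value of (3.1) within a factor $1+\epsilon_0$ is NP-hard. This holds for rational instances in which $M\in\mathcal M_\kappa$ is deterministic, $q$ takes two values, and $\mathcal K$ is a product of half-lines and copies of one fixed cone in $\mathcal C$.*

*Proof* *Step 1: a double well.* Nonconvexity persists under small changes of the data. So there are a cone $\mathcal K_0\in\mathcal C$, a rational $M_0$ in the interior of $\mathcal M_\kappa$, and a rational $q_0$ such that $F(z)=\Phi(z,M_0z+q_0)$ is not convex.

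For $z\ne0$ we have $\langle z,M_0z\rangle>0$, and hence $\Phi(z,M_0z)>0$. By homogeneity and continuity, $F$ grows quadratically at infinity. Each value of its convex envelope is therefore attained by a finite convex combination [11, Sect. X.1.5].

Choose a point where the envelope is smaller than $F$, and a subgradient $v$ of the envelope there. All points of the corresponding combination minimize $F-\langle v,\cdot\rangle$, and at least two of them differ. Let $F_*$ be this minimum, and put
$$W(z)=F(z)-\langle v,z\rangle-F_*,\qquad \mathcal Z=W^{-1}(0).$$
The set $\mathcal Z$ is compact. Some coordinate function $\pi$ satisfies $\Delta_0:=\max_{\mathcal Z}\pi-\min_{\mathcal Z}\pi>0$.

*Step 2: a scalar coupling.* For $b\in R$, define
$$G(b)=\min_{s\in R}\Big\{\Phi(s,s+b+1)+\tfrac1{11}\Phi(s,s+b-7)\Big\}.$$
The expression in braces is strongly convex in $s$ by Theorem 5.1. At $b=0$ and $s=3$, its two arguments are $(3,4)$ and $(3,-4)$. There $\Phi$ equals 4 and 36, and
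$$\nabla\Phi(3,4)=\tfrac15(8,4),\qquad \nabla\Phi(3,-4)=-\tfrac15(24,108),$$
$$11\nabla^2\Phi(3,4)+\nabla^2\Phi(3,-4)=\frac2{125}\begin{pmatrix}-16&536\\536&316\end{pmatrix}.$$
Thus $s=3$ is the minimizer for $b=0$. By the implicit function theorem, the minimizer and $G$ are analytic near zero, with
$$G'(0)=-\frac{64}{55},\qquad G''(0)=\frac{2}{1375}\Big(316-\frac{852^2}{1372}\Big)<0 .$$
Since also $0\le G(b)\le C(1+b^2)$, the following bounds hold for all $b$:
$$\begin{aligned}|G(b)-G(0)-G'(0)b|&\le Cb^2,\\ |G(b)+G(-b)-2G(0)-G''(0)b^2|&\le Cb^2\min(1,|b|).\end{aligned}\tag{5.1}$$
From now on, $C$ denotes constants depending only on the objects chosen so far.

*Step 3: the instance.* We choose the following parameters, in this order and independently of the graph:

- a small $\delta\in(0,1)$;
- a small rational $\epsilon>0$, with $\eta:=|G''(0)|\epsilon^2\le1$;
- a rational vector $v'$ with $\|v'-v\|\le\eta\delta$;
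- a large integer $P$ with $P\ge1/\delta$ and $P^{-2}\le\eta\delta$.

Take a graph with $N$ vertices, edge set $E$, maximum degree three and maximum cut $\mathrm{mc}$. For each vertex $i$, introduce a block $z_i$ with cone $\mathcal K_0$ and map $M_0z_i+q_0$.

Let $e$ range over the vertices and over both orientations of each edge. For each $e$, introduce a scalar $s_e$ with cone $R_+$ and map $s_e+b_e(z)+P\zeta(\omega)$, where
$$b_i(z)=\frac{55}{64P}\langle v',z_i\rangle,\qquad b_{ij}(z)=\epsilon(\pi z_i-\pi z_j).$$
The random number $\zeta$ equals $-7$ with probability $(1-\alpha)/12$, and equals 1 otherwise.

Because the degree is bounded, the matrix of this instance differs from $\operatorname{diag}(M_0,\dots,M_0,I)$ by at most $C(\epsilon+1/P)$ in operator norm. So it lies in $\mathcal M_\kappa$ when $\epsilon$ is small and $P$ is large.

Let $\ell_1$ and $\ell_2$ be the losses for $\zeta=1$ and $\zeta=-7$. Then $\vartheta\ge(11\ell_1+\ell_2)/12$, with equality when $\ell_2\ge\ell_1$. Minimizing over the scalars and using homogeneity gives
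$$\tfrac{12}{11}\min_s\vartheta(z,s)\ \ge\ H(z):=\sum_iF(z_i)+\sum_eP^2G\big(b_e(z)/P\big).\tag{5.2}$$
For $z\in\mathcal Z^N$ and large $P$, equality holds. Indeed, at its minimizer each scalar block has losses close to $4P^2$ and $36P^2$ in the two scenarios. The other blocks have the same loss in both.

*Step 4: the optimal value.* Put $d_i=\operatorname{dist}(z_i,\mathcal Z)$ and $H_0=NF_*+(N+2|E|)P^2G(0)$. By (5.1),
$$\Big|H(z)-H_0-\sum_iW(z_i)+\eta\sum_{ij\in E}(\pi z_i-\pi z_j)^2\Big|\le C\eta\sum_i(\delta+d_i^2).\tag{5.3}$$
To see this, note that the error at a vertex is at most $\eta\delta\|z_i\|+C\|z_i\|^2/P^2$. The error at an edge is at most $C\eta/P$ if $d_i+d_j\le1$, and at most $C\eta(d_i^2+d_j^2)$ otherwise.

A convex function on a cube is maximized at a vertex. Hence the maximum of $\sum_{ij\in E}(\pi z_i-\pi z_j)^2$ over $\mathcal Z^N$ is $\Delta_0^2\,\mathrm{mc}$. At a maximizing point, (5.3) gives
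$$H(z)\le H_0-\eta\Delta_0^2\,\mathrm{mc}+C\eta\delta N .$$
For arbitrary $z$, comparison with nearest points in $\mathcal Z$ gives
$$H(z)\ge H_0-\eta\Delta_0^2\,\mathrm{mc}-C\eta\delta N+\sum_i\big(W(z_i)-C\eta(d_i+d_i^2)\big).$$
By compactness and quadratic growth, there is $c_\delta>0$ with $W(z_i)\ge c_\delta(d_i+d_i^2)$ whenever $d_i\ge\delta$. Choose $\epsilon$ so that $C\eta\le c_\delta$. Each term of the last sum is then at least $-2C\eta\delta$. With (5.2), we conclude that
$$\Big|\tfrac{12}{11}\min\vartheta-H_0+\eta\Delta_0^2\,\mathrm{mc}\Big|\le C\eta\delta N.\tag{5.4}$$

Fix $\delta$ so that $C\delta/\Delta_0^2<\delta_0/3$. All parameters are now constants, and $\min\vartheta=O(N)$. For small $\epsilon_0$, a $(1+\epsilon_0)$-approximation of $\min\vartheta$ determines $\mathrm{mc}$ to within $\delta_0N$ through (5.4). The real constants in (5.4) can be replaced by fixed rational approximations for this purpose. □

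## 6 Conclusions

For affine problems with matrices in $\mathcal M_\kappa$, one number separates the tractable and the intractable cases of the FB-based CVaR model. Below it, the model is strongly convex, and the stationary points of the scheme in [15] converge to the unique global solution. Above it, there is no polynomial-time approximation scheme unless P = NP. The threshold for products of second-order cones lies strictly between the semidefinite and the polyhedral thresholds.

We have only located $\kappa(\mathcal L)$ between 9 and 16, and its exact value remains open. The convexity results include a single second-order cone of any dimension, whereas the hardness result uses a growing number of factors. Nonlinear maps are not covered. It would also be of interest to find the thresholds for the one-parameter family of merit functions in [12].
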